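# Optimal control domains for the degenerate wave equation in large time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which control domain $\omega\subset(0,1)$ of prescribed measure $\varepsilon$ minimizes the cost of null controllability for $u_{tt}-(x^\alpha u_x)_x=g\chi_\omega$. For the large-time limit of the normalized cost, the uniform string is known to have no optimal domain unless $\varepsilon=1/2$. For the same criterion, we prove that if $\alpha\in[4/3,2)$ there is a unique optimal domain for every $\varepsilon\in(0,1)$, and it is a finite union of intervals. If $\alpha\in(0,2/3]$ and $\varepsilon$ is small, there is none. Finally, if $\alpha\in[1,2)$ and $\varepsilon$ is small, the interval $(0,\varepsilon)$ is the unique minimizer of the actual cost at every sufficiently large finite time.

## 1. Introduction

Let $\alpha\in(0,2)$ and $T>0$, and let $\omega\subset(0,1)$ be measurable. We consider the system

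$$
\begin{cases}
u_{tt}-(x^\alpha u_x)_x=g\chi_\omega, & (t,x)\in(0,T)\times(0,1),\\
u(t,1)=0,\\
u(t,0)=0\ \text{ if }\alpha\in(0,1),\qquad (x^\alpha u_x)(t,0)=0\ \text{ if }\alpha\in[1,2),\\
u(0,\cdot)=u^0,\quad u_t(0,\cdot)=u^1 .
\end{cases}\tag{1.1}
$$

It is called *weakly degenerate* if $\alpha<1$ and *strongly degenerate* otherwise. The *adjoint problem* is (1.1) with $g=0$, and we write its solutions as $v$, with data $(v^0,v^1)$. By the Hilbert Uniqueness Method, (1.1) is null controllable in $H^1_\alpha\times L^2(0,1)$ if and only if

$$
\|v^0\|_{L^2}^2+\|v^1\|_{H^{-1}_\alpha}^2\le C_{T,\omega}\int_0^T\!\!\int_\omega|v|^2\,dx\,dt\tag{1.2}
$$

holds for all $v$ with a finite constant. The best constant $C_{T,\omega}\in(0,\infty]$ is the *cost*: the supremum, over data of norm one, of the least squared $L^2$ norm of a null control.

Boundary controllability of this equation was established in [1, 7], and distributed controllability for $\alpha<1$ in [18]. Araújo, Demarque and Viana [2] proved that $C_{T,\omega}\le C\varepsilon^{-3}$ for $\omega=(1-\varepsilon,1)$ and small $\varepsilon$, once $T$ exceeds a time depending only on $\alpha$. Following Fabre [4], they then recovered a boundary control by letting $\varepsilon\to0$. Their domain is dictated by that limit, and they leave open the case of a domain at the degenerate end. This suggests a different question:

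> *Among all control domains of measure $\varepsilon$, is there a cheapest one, and where does the degeneracy place it?*

Put $\Lambda_T(\omega)=2/(TC_{T,\omega})$. As $T\to\infty$, this quantity converges to

$$
\Lambda_\infty(\omega)=\inf_{n\ge1}\int_\omega\phi_n^2\,dx,
$$

where the $\phi_n$ are the normalized eigenfunctions. For $T\in(0,\infty]$ and $\varepsilon\in(0,1)$, we study the problem

$$
\text{maximize }\Lambda_T(\omega)\ \text{ over all measurable }\omega\subset(0,1)\text{ with }|\omega|=\varepsilon.\tag{$P_T$}
$$

We first recall what is known for $\alpha=0$. Hébrard and Henrot [8] and Privat, Trélat and Zuazua [13] showed that $(P_\infty)$ has no solution unless $\varepsilon=1/2$. The same holds for $(P_T)$ when $T$ is a multiple of the period. The sets that are optimal for the first $N$ modes oscillate more and more as $N$ grows, which is the *spillover* phenomenon [9, 13].

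Optimal sets determined by finitely many modes do occur when weights in the criterion favour high frequencies, as for the randomized parabolic problem [14] and a weighted variant of the wave problem [15]. Much less is known about the actual observability constant. For parabolic systems, Mazari-Fouquer, Privat and Trélat [11] proved that relaxed maximizers converge to a set as $T\to\infty$. Optimal damping of weakly degenerate waves is studied in [6], but we know of no work on $(P_T)$ for (1.1).

We show that the answer depends on the degeneracy:

- For $\alpha\in[4/3,2)$ and every $\varepsilon\in(0,1)$, problem $(P_\infty)$ has a unique solution. It is a finite union of intervals, and there is no spillover (Theorem 4.1).
- For $\alpha\in[1,2)$ and small $\varepsilon$, the interval $(0,\varepsilon)$ is the unique solution of $(P_T)$ for every $T\ge T_0(\alpha,\varepsilon)$ (Theorem 4.2).
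- For $\alpha\in(0,2/3]$ and small $\varepsilon$, problem $(P_\infty)$ has no solution (Theorem 4.3).

The first result rests on a trace formula, one of whose coefficients changes sign at $\alpha=4/3$. This is also the exponent that separates the two expressions for the control time in [2, Appendix C]. The second rests on a regularity estimate for the least observable solution. For the third, we construct the solutions of the relaxed problem and of its dual.

The paper is organized as follows. Section 2 collects spectral facts and introduces the relaxed problem. Section 3 concerns the adjoint system and contains the trace formula. Section 4 states the main results, which are proved in Sections 5 and 6. Appendix A gathers properties of Bessel functions, and Appendices B and C give the two constructions used in Section 6.

## 2. Preliminaries

Sets are identified up to null sets. Standard identities and asymptotic expansions for Bessel functions are taken from [17].

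### 2.1. Functional spaces and eigenfunctions

The space $H^1_\alpha$ consists of the functions $u\in L^2(0,1)$, locally absolutely continuous in $(0,1]$, with $x^{\alpha/2}u_x\in L^2(0,1)$ and $u(1)=0$. If $\alpha<1$, we also require $u(0)=0$. Its norm is $\|x^{\alpha/2}u_x\|_{L^2}$, and $H^{-1}_\alpha$ is its dual.

Set

$$
\kappa=\frac{2-\alpha}{2},\qquad \nu=\frac{|1-\alpha|}{2-\alpha},\qquad r=x^\kappa,\qquad E(z)=z^{-\nu}J_\nu(z),
$$

and let $j_1<j_2<\cdots$ be the positive zeros of $J_\nu$. The operator $-(x^\alpha u_x)_x$ has the eigenvalues $\kappa^2j_n^2$ and the orthonormal basis of eigenfunctions [3, 7]

$$
\phi_n(x)=\sqrt{2\kappa}\,\frac{E(j_nr)}{|E'(j_n)|}\times\begin{cases}r^{2\nu},&\alpha<1,\\ 1,&\alpha\ge1.\end{cases}\tag{2.1}
$$

We regard functions of $x$ also as functions of $r$. Then $\phi_n^2\,dx=\psi_n^2\,dr$, where

$$
\psi_n(r)^2=\frac{2rJ_\nu(j_nr)^2}{J_\nu'(j_n)^2}=\frac{2r^{2\nu+1}E(j_nr)^2}{E'(j_n)^2}.\tag{2.2}
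$$

We add the index $\infty$ by setting $\phi_\infty^2=\kappa x^{-\alpha/2}$ and $\psi_\infty=1$. For bounded $a$ and $n\in\overline{\mathbb N}=\{1,2,\dots,\infty\}$, put

$$
m_n(a)=\int_0^1a\,\phi_n^2\,dx=\int_0^1a\,\psi_n^2\,dr,\qquad m_n(\omega)=m_n(\chi_\omega).
$$

**Lemma 2.1.**

(a) *We have $\phi_n^2\le C\phi_\infty^2$, and $|\phi_n'|\le C_Kn$ on each compact $K\subset(0,1]$.*

(b) *Uniformly in $R\in[0,1]$, $\int_0^R\psi_n^2\,dr=R+O(1/n)$. Moreover, $m_n(a)\to m_\infty(a)$ for every bounded $a$.*

(c) *If $\alpha\ge1$, then $\phi_n(x)^2<\phi_n(0)^2$ for $x>0$, the sequence $\phi_n(0)^2$ is strictly increasing, and $(\phi_1^2)'<0$ in $(0,1)$.*

*Proof.* Part (a) follows from the large-argument asymptotics of $J_\nu$ and $J_\nu'$. These also give

$$
\int_0^R\psi_n^2\,dr=\frac{\mathcal F(j_nR)}{\mathcal F(j_n)},\qquad \mathcal F(z)=\int_0^zsJ_\nu(s)^2\,ds=\frac z\pi+O(1).\tag{2.3}
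$$

This proves the first claim in (b). The second follows from (a) by approximating $a$ with step functions.

For (c), the equation $E''+(2\nu+1)E'/z+E=0$ shows that $E^2+E'^2$ is strictly decreasing on $[0,\infty)$. Hence $|E(z)|<E(0)$ for $z>0$, and $|E'(j_n)|$ strictly decreases. Finally, $E'=-z^{-\nu}J_{\nu+1}<0$ in $(0,j_1)$. ∎

### 2.2. The relaxed problem

Let $\mathcal A_\varepsilon$ be the set of measurable $a:(0,1)\to[0,1]$ with $\int_0^1a\,dx=\varepsilon$. Put

$$
\Lambda_\infty(a)=\inf_nm_n(a),\qquad \Lambda^*(\varepsilon)=\max_{a\in\mathcal A_\varepsilon}\Lambda_\infty(a).
$$

The maximum exists by weak-$*$ compactness and upper semicontinuity.

The next result is the analogue of the no-gap theorems of [13, 15]. We prove it with random unions of cells, as used for observability in [10].

**Proposition 2.2.** *We have $\sup_{|\omega|=\varepsilon}\Lambda_\infty(\omega)=\Lambda^*(\varepsilon)$.*

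*Proof.* Fix $a\in\mathcal A_\varepsilon$. Divide $(0,1)$ into $K$ cells of equal length in $r$, and let $a_K$ be the step function given by the averages of $a$ with respect to $dr$. Then $a_K\to a$ in $L^1(dr)$. Form $\omega_K$ by keeping each cell independently, with probability equal to the value of $a_K$ on it.

Each of the variables $X_n=m_n(\omega_K)-m_n(a_K)$ and $X_0=|\omega_K|-\int a_K\,dx$ is a sum of $K$ independent centred terms bounded by $C/K$. Hoeffding's inequality gives $\mathbb P(|X_n|>K^{-1/4})\le2e^{-c\sqrt K}$. For large $K$, some outcome therefore satisfies $|X_n|\le K^{-1/4}$ for $0\le n\le K^2$ and for $n=\infty$. For $n>K^2$, Lemma 2.1(b) gives $|X_n-X_\infty|\le C/K$.

Thus $\sup_n|m_n(\omega_K)-m_n(a)|\to0$ and $|\omega_K|\to\varepsilon$. By Lemma 2.1(a), correcting the measure of $\omega_K$ changes the $m_n$ by $o(1)$, uniformly in $n$. ∎

For a probability measure $\beta=(\beta_n)$ on $\overline{\mathbb N}$, write $\rho_\beta=\sum_{n\in\overline{\mathbb N}}\beta_n\phi_n^2$. This function is integrable and continuous in $(0,1]$.

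**Proposition 2.3.** *There are $\beta$ and $\xi\in\mathbb R$ such that every maximizer $a$ of $\Lambda_\infty$ in $\mathcal A_\varepsilon$ satisfies:*

(a) *$m_n(a)=\Lambda^*(\varepsilon)$ whenever $\beta_n>0$;*

(b) *$a=1$ a.e. on $\{\rho_\beta>\xi\}$, and $a=0$ a.e. on $\{\rho_\beta<\xi\}$.*

*Proof.* Give $\overline{\mathbb N}$ its usual compact topology. By Lemma 2.1, the bilinear form $\int a\rho_\beta\,dx=\sum\beta_nm_n(a)$ is separately weak-$*$ continuous on a product of compact convex sets. The minimax theorem provides $\beta$ with $\max_{\mathcal A_\varepsilon}\int a\rho_\beta\,dx=\Lambda^*(\varepsilon)$. For a maximizer $a$,

$$
\Lambda^*(\varepsilon)\le\sum\beta_nm_n(a)=\int_0^1a\rho_\beta\,dx\le\Lambda^*(\varepsilon).
$$

Equality on the left gives (a). Equality on the right gives (b), by the bathtub principle. ∎

## 3. Homogeneous adjoint system

Allowing complex data does not change the constant in (1.2). Put $\mu_{\pm n}=\pm\kappa j_n$ and $\mathbb Z^*=\mathbb Z\setminus\{0\}$. The adjoint solutions are

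$$
v=\sum_{n\in\mathbb Z^*}b_ne^{i\mu_nt}\phi_{|n|},\qquad \|v^0\|_{L^2}^2+\|v^1\|^2_{H_\alpha^{-1}}=2\|b\|_{\ell^2}^2 .
$$

Hence

$$
\Lambda_T(\omega)=\inf_{\|b\|=1}\int_\omega A_b\,dx,\qquad A_b(x)=\frac1T\int_0^T|v(t,x)|^2\,dt.
$$

Let $T_*=2\pi/\inf_{n\ne k}|\mu_n-\mu_k|$, which is finite. The inequality of Montgomery and Vaughan [12] states that

$$
\Big|\frac1T\int_0^T\Big|\sum c_ne^{i\mu_nt}\Big|^2dt-\sum|c_n|^2\Big|\le\frac{T_*}T\sum|c_n|^2.\tag{3.1}
$$

**Proposition 3.1.** *For every $\omega$ and $T$, we have $(1-T_*/T)\Lambda_\infty(\omega)\le\Lambda_T(\omega)\le\Lambda_\infty(\omega)$.*

*Proof.* For the lower bound, apply (3.1) with $c_n=b_n\phi_{|n|}(x)$ and integrate over $\omega$. For the upper bound, take a single nonzero $b_n$. ∎

Next we compare $m_n(a)$ with its limit, through a regularized trace in the spirit of Gelfand and Levitan [5].

**Proposition 3.2.** *Let $0\le a\le1$, with $a=1$ near $0$ and $a=0$ near $1$. Put $h=1-a$ and $\bar h=\int_0^1h\,dr$. Then, as $y\to\infty$,*

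$$
\sum_{n\ge1}\frac{y^2\,\big(m_n(a)-m_\infty(a)\big)}{j_n^2+y^2}
=\frac{1-(2\nu+1)\bar h}{4}+\frac{4\nu^2-1}{16\,y}\int_0^1h\Big(1+\frac1{r^2}\Big)dr+O(y^{-2}).\tag{3.2}
$$

*Proof.* Let $q=I_{\nu+1}(y)/I_\nu(y)$. The eigenfunction expansion of the Green function of the Bessel operator and the product formula for $I_\nu$ give

$$
\sum_n\frac{\psi_n(r)^2}{j_n^2+y^2}=rI_\nu(yr)K_\nu(yr)-\frac{K_\nu(y)}{I_\nu(y)}\,rI_\nu(yr)^2,\qquad \sum_n\frac1{j_n^2+y^2}=\frac q{2y}.
$$

Since $m_n(a)-m_\infty(a)=\bar h-m_n(h)$, the left side of (3.2) is $y^2$ times

$$
\frac{\bar h\,q}{2y}-\int_0^1h\,rI_\nu(yr)K_\nu(yr)\,dr+\frac{K_\nu(y)}{I_\nu(y)}\int_0^1h\,rI_\nu(yr)^2\,dr.\tag{3.3}
$$

We use the expansions

$$
q=1-\frac{2\nu+1}{2y}+\frac{4\nu^2-1}{8y^2}+O(y^{-3}),\qquad I_\nu(z)K_\nu(z)=\frac1{2z}-\frac{4\nu^2-1}{16z^3}+O(z^{-5}).
$$

Because $h$ vanishes near $0$, the first integral in (3.3) equals

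$$
\frac{\bar h}{2y}-\frac{4\nu^2-1}{16y^3}\int_0^1\frac h{r^2}\,dr+O(y^{-5}).
$$

Because $h=1$ near $1$, we may replace $h$ by $1$ in the last term of (3.3), with an exponentially small error. By Lommel's integral, that term becomes

$$
\frac12I_\nu(y)K_\nu(y)\Big(1-q^2-\frac{2\nu q}y\Big)=\frac1{4y^2}+O(y^{-4}).
$$

Substituting in (3.3) gives (3.2). ∎

**Corollary 3.3.** *Let $a$ be as in Proposition 3.2. If $\nu>1/2$, then $\Lambda_\infty(a)<m_\infty(a)$. If $\nu=1/2$, the same holds unless $\Lambda_\infty(a)=1/2$.*

*Proof.* Suppose that $c_n=m_n(a)-m_\infty(a)\ge0$ for all $n$. Then the left side of (3.2) is nondecreasing in $y$, so it never exceeds its limit. If $\nu>1/2$, this contradicts the positive coefficient of $1/y$.

If $\nu=1/2$, then $\psi_n^2=1-\cos2\pi nr$. The $1$-periodic extension of $2m_\infty(a)-a(r)-a(1-r)$ has the Fourier series $4\sum c_n\cos2\pi nr$, and it equals $2m_\infty(a)-1$ near $0$. Fejér's theorem at $0$ gives $\sum c_n<\infty$. Consequently $\sum c_n(1-\cos2\pi nr)=0$ for all small $r$. Hence every $c_n$ vanishes, and $\Lambda_\infty(a)=m_\infty(a)=1/2$. ∎

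**Proposition 3.4.** *Let $\alpha\in[1,2)$. There is $\varepsilon_\alpha\in(0,1)$ such that*

$$
m_1((0,\varepsilon))<\inf_{n\ge2}m_n((0,\varepsilon))\qquad\text{for }0<\varepsilon<\varepsilon_\alpha .\tag{3.4}
$$

*For $\alpha=4/3$, one can take $\varepsilon_\alpha=1/8$.*

*Proof.* Write $R=\varepsilon^\kappa$, and consider any sequence of pairs $(\varepsilon,n)$ with $\varepsilon\to0$ and $n\ge2$. If $j_nR\to0$, then $m_n/\varepsilon=(1+o(1))\phi_n(0)^2$ by (2.1). If $j_nR$ stays away from $0$, then (2.3) gives $m_n\ge cR$, so $m_n/\varepsilon\to\infty$. Passing to subsequences and using Lemma 2.1(c), we obtain

$$
\liminf_{\varepsilon\to0}\ \inf_{n\ge2}\frac{m_n}\varepsilon\ge\phi_2(0)^2>\phi_1(0)^2=\lim_{\varepsilon\to0}\frac{m_1}\varepsilon .
$$

For $\alpha=4/3$, we have $R=\varepsilon^{1/3}$ and $m_n=R-\sin(2\pi nR)/(2\pi n)$. If $R<1/2$, then (3.4) follows from $m_1<R=\lim m_n$ and from $|\sin n\theta|<n\sin\theta$, valid for $0<\theta<\pi$ and $n\ge2$. ∎

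## 4. Statements of the main results

The first result holds for every value of the prescribed measure.

**Theorem 4.1.** *Let $\alpha\in[4/3,2)$ and $\varepsilon\in(0,1)$. Then $(P_\infty)$ has a unique solution $\omega^*$, and $\chi_{\omega^*}$ is the only maximizer of $\Lambda_\infty$ in $\mathcal A_\varepsilon$. Moreover:*

(a) *$\omega^*$ is a finite union of intervals. One of them has $0$ as an endpoint, and none has $1$ as an endpoint.*

(b) *For all large $N$, $\omega^*$ is the unique maximizer of $\min_{n\le N}m_n(\omega)$ among sets of measure $\varepsilon$.*

(c) *If $|\omega_T|=\varepsilon$ and $\Lambda_T(\omega_T)\ge\sup_{|\omega|=\varepsilon}\Lambda_T(\omega)-o(1)$ as $T\to\infty$, then $|\omega_T\triangle\omega^*|\to0$.*

For small measures we identify the optimal domain throughout the strongly degenerate range, and at finite times.

**Theorem 4.2.** *Let $\alpha\in[1,2)$ and $0<\varepsilon<\varepsilon_\alpha$, with $\varepsilon_\alpha$ from Proposition 3.4. There are $T_0,c>0$, depending on $\alpha$ and $\varepsilon$, such that*

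$$
\Lambda_T(\omega)\le\Lambda_T((0,\varepsilon))-c\,|\omega\triangle(0,\varepsilon)|^2
$$

*for all $T\in[T_0,\infty]$ and all $\omega$ with $|\omega|=\varepsilon$. In particular, $(0,\varepsilon)$ is the unique solution of $(P_T)$ for these $T$.*

Under a sufficiently weak degeneracy, small optimal domains do not exist.

**Theorem 4.3.** *Let $\alpha\in(0,2/3]$. There are a number $\xi_\alpha>0$ and a bounded function $a_\alpha\ge0$, with $\int_0^1a_\alpha\,dx=1$ and $a_\alpha=0$ for $x>2^{-1/\kappa}$, such that the following holds for $0<\varepsilon<1/\|a_\alpha\|_\infty$:*

(a) *$\sup_{|\omega|=\varepsilon}\Lambda_\infty(\omega)=\xi_\alpha\varepsilon$;*

(b) *$\varepsilon a_\alpha$ is the only maximizer of $\Lambda_\infty$ in $\mathcal A_\varepsilon$;*

(c) *$(P_\infty)$ has no solution.*

**Remark 4.4.** For $\alpha\ge1$, the optimal value of $(P_\infty)$ is asymptotic to $\phi_1(0)^2\varepsilon$ as $\varepsilon\to0$, whereas $\Lambda_\infty((1-\varepsilon,1))\le m_1((1-\varepsilon,1))=O(\varepsilon^3)$. The hypothesis $\alpha\ge1$ in Theorem 4.2 is necessary. Indeed, for $\alpha<1$ we have $m_1((0,\varepsilon))=O(\varepsilon^{3-2\alpha})$, while the constant density gives $\Lambda^*(\varepsilon)\ge\varepsilon$.

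**Remark 4.5.** We do not claim that the exponents $4/3$ and $2/3$ are sharp. Existence for $(P_\infty)$ is left open for the pairs $(\alpha,\varepsilon)$ not covered above.

## 5. Proof of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Here $\nu\ge1/2$, with equality only for $\alpha=4/3$. Let $a$ maximize $\Lambda_\infty$ in $\mathcal A_\varepsilon$. Take $\beta$ and $\xi$ from Proposition 2.3, and write $\rho=\rho_\beta$.

**Step 1: the endpoints.** Set $\rho(0)=\sum\beta_n\phi_n(0)^2\in(0,\infty]$, with the conventions $\phi_\infty(0)^2=\infty$ and $0\cdot\infty=0$. By Lemma 2.1(c) and Fatou's lemma, $\rho(x)<\rho(0)$ for $x>0$, and $\rho(x)\to\rho(0)$ as $x\to0$. If $\xi\ge\rho(0)$, then $a=0$ a.e., which is impossible. So $\xi<\rho(0)$, and $a=1$ near $0$.

Likewise, $\phi_n(x)^2>\phi_n(1)^2$ for a.e. $x$ and every $n\in\overline{\mathbb N}$, so $\rho>\rho(1)$ a.e. Since $\varepsilon<1$, we must have $\xi>\rho(1)$. Hence $a=0$ near $1$.

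**Step 2: reduction to finitely many modes.** The function $\Lambda^*$ is strictly increasing. Indeed, $\Lambda^*(\varepsilon)<1$, and replacing $a$ by $a+s(1-a)$ replaces $\Lambda_\infty(a)$ by $s+(1-s)\Lambda_\infty(a)$.

For $\alpha=4/3$, the set $(0,1/8)$ has $m_n=1/2$ for all $n$, and it uniquely maximizes $m_1$ in $\mathcal A_{1/8}$ by Lemma 2.1(c). For this $\alpha$, it follows that $\Lambda^*(\varepsilon)=1/2$ only when $\varepsilon=1/8$. In that case we may take $\beta_1=1$ and $\xi=\phi_1(1/8)^2$ in Proposition 2.3.

In every other case, Step 1 and Corollary 3.3 give $\Lambda^*(\varepsilon)<m_\infty(a)=\lim m_n(a)$. By Proposition 2.3(a), $\beta$ is therefore supported in some $\{1,\dots,N_0\}$.

**Step 3: conclusion.** By (2.1), $\rho$ is now a nonconstant entire function of $r$, so $\{\rho=\xi\}$ is finite in $[0,1]$. Every maximizer is thus the characteristic function of $\omega^*=\{\rho>\xi\}$. Together with Step 1, this proves existence, uniqueness and (a).

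For $N\ge N_0$ and $|\omega|=\varepsilon$,

$$
\Lambda_\infty(\omega)\le\min_{n\le N}m_n(\omega)\le\int_\omega\rho\,dx=\Lambda^*(\varepsilon)-\int_{\omega\triangle\omega^*}|\rho-\xi|\,dx,\tag{5.1}
$$

with equality throughout for $\omega^*$. This gives (b). In (c), Proposition 3.1 yields $\Lambda_\infty(\omega_T)\to\Lambda^*(\varepsilon)$. The claim follows from (5.1), since $|\rho-\xi|>0$ a.e. ∎

*Proof of Theorem 4.2.* Write $m_n=m_n((0,\varepsilon))$, $d=\inf_{n\ge2}m_n-m_1>0$ and $\lambda=\Lambda_T((0,\varepsilon))$. It suffices to find a unit vector $b$ and a constant $c>0$, independent of $T$, such that

$$
\int_0^\varepsilon A_b\,dx=\lambda,\qquad \frac{A_b(x)-A_b(\varepsilon)}{\varepsilon-x}\ge4c\quad(x\ne\varepsilon).\tag{5.2}
$$

Indeed, for $|\omega|=\varepsilon$ and $S=\omega\triangle(0,\varepsilon)$, we then have a quantitative bathtub inequality, as in [11]:

$$
\Lambda_T(\omega)\le\int_\omega A_b\,dx=\lambda-\int_S|A_b-A_b(\varepsilon)|\,dx\le\lambda-4c\int_S|x-\varepsilon|\,dx\le\lambda-c|S|^2.
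$$

For $T=\infty$, the same argument applies with $\phi_1^2$ in place of $A_b$. From now on $T$ is finite and large.

**Step 1: a commutator estimate.** Let $G$ be the self-adjoint operator on $\ell^2(\mathbb Z^*)$ with $\langle Gb,b\rangle=\int_0^\varepsilon A_b\,dx$. Its entries are

$$
G_{nk}=\frac{B_{nk}}T\int_0^Te^{i(\mu_k-\mu_n)t}\,dt,\qquad B_{nk}=\int_0^\varepsilon\phi_{|n|}\phi_{|k|}\,dx,
$$

and $\|B\|\le2$. Write $G=D+V$ with $D=\operatorname{diag}(m_{|n|})$. By (3.1), $\|V\|\le T_*/T$. Moreover,

$$
(\mu_k-\mu_n)V_{nk}=\frac1{iT}\big(e^{-i\mu_nT}B_{nk}e^{i\mu_kT}-B_{nk}\big)
$$

is the matrix of an operator of norm at most $4/T$. Hence $V$ also has norm $O(1/T)$ on the space $h^1$ of sequences with $\|b\|_{h^1}^2=\sum\mu_n^2|b_n|^2<\infty$.

**Step 2: the least observable solution.** Let $\Pi$ be the projection onto the coordinates $|n|\ge2$. We have $\lambda\le G_{11}=m_1$. On the range of $\Pi$, which has codimension two, the quadratic form of $G$ is bounded below by $m_1+d-T_*/T>m_1$. By the min–max principle, $\lambda$ is an eigenvalue.

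Let $b=b'+b''$ be a unit eigenvector, with $b''=\Pi b$. Since $D-\lambda\ge d$ on the range of $\Pi$,

$$
b''=-(D-\lambda)^{-1}\Pi V(b'+b'').
$$

The right side is a contraction in $b''$, both in $\ell^2$ and in $h^1$. The two fixed points coincide, so $\|b''\|_{h^1}=O(1/T)$ and $\|b'\|^2=1-O(T^{-2})$.

**Step 3: its time average.** Put $\mathbf b(x)=(b_n\phi_{|n|}(x))_n$. By Step 2 and Lemma 2.1(a),

$$
\mathbf b=\phi_1b'+O(1/T)\quad\text{in }C^1([\varepsilon/2,1];\ell^2).
$$

We have $A_b(x)=\langle\mathcal M\mathbf b(x),\mathbf b(x)\rangle$, where the Gram operator $\mathcal M$ of the exponentials does not depend on $x$ and satisfies $\|\mathcal M-I\|\le T_*/T$. Therefore $A_b=\phi_1^2+O(1/T)$ in $C^1([\varepsilon/2,1])$.

By Lemma 2.1(c), the quotient $(\phi_1(x)^2-\phi_1(\varepsilon)^2)/(\varepsilon-x)$ extends to a positive continuous function on $[0,1]$. This proves (5.2) for $x\ge\varepsilon/2$. For $x<\varepsilon/2$, (3.1) gives

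$$
A_b(x)\ge(1-T_*/T)\|b'\|^2\phi_1(x)^2\ge\phi_1(\varepsilon/2)^2-O(1/T),
$$

while $A_b(\varepsilon)=\phi_1(\varepsilon)^2+O(1/T)$. So (5.2) holds there too. ∎

## 6. Proof of Theorem 4.3

In this section and in the appendices, $0<\alpha\le2/3$. Thus

$$
\tfrac14\le\nu<\tfrac12,\qquad \delta:=\tfrac12-\nu\in(0,\tfrac14].
$$

The theorem follows from two constructions, carried out in Appendices B and C.

**Proposition 6.1.** *There are numbers $\beta_n>0$, $1\le n<\infty$, with sum $1$, and $\xi_\alpha>0$, such that $\rho_\beta=\xi_\alpha$ for $0<r\le1/2$ and $\rho_\beta<\xi_\alpha$ for $1/2<r<1$.*

**Proposition 6.2.** *There is a bounded $a_\alpha\ge0$, vanishing for $r>1/2$, such that $\int_0^1a_\alpha\,dx=1$ and $m_n(a_\alpha)$ does not depend on $n$.*

*Proof of Theorem 4.3.* Every $a\in\mathcal A_\varepsilon$ satisfies

$$
\Lambda_\infty(a)\le\sum\beta_nm_n(a)=\int_0^1a\rho_\beta\,dx\le\xi_\alpha\varepsilon.
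$$

Equality holds throughout if and only if all the $m_n(a)$ coincide and $a=0$ for $r>1/2$. This is the case for $\varepsilon a_\alpha$, so (a) follows from Proposition 2.2.

Let $a$ be any maximizer, and put

$$
f(k)=\int_0^{1/2}(a-\varepsilon a_\alpha)\,r^{2\nu+1}E(kr)^2\,dr .
$$

By (2.2), $f(j_n)=0$ for all $n$. The function $f$ is even and entire, with $|f(k)|\le Ce^{|\operatorname{Im}k|}$, and $f(k)=O(k^{-1-2\nu})$ on the positive axis. Lemma A.3 gives $f\equiv0$.

No even Taylor coefficient of $E^2$ vanishes, by (A.2). So $(a-\varepsilon a_\alpha)r^{2\nu+1}$ is orthogonal to every polynomial in $r^2$, and $a=\varepsilon a_\alpha$. This proves (b). Since $\varepsilon a_\alpha$ is nonzero and $\|\varepsilon a_\alpha\|_\infty<1$, it is not a characteristic function. With (a) and (b), this gives (c). ∎

## Appendix A. Properties of Bessel functions

We write $\hat f(k)=\int f(t)e^{-ikt}\,dt$. Poisson's integral and the series for a product of Bessel functions read

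$$
E=\hat\eta,\qquad \eta(t)=\frac{(1-t^2)^{-\delta}\chi_{(-1,1)}(t)}{2^\nu\sqrt\pi\,\Gamma(\nu+\frac12)},\tag{A.1}
$$

$$
E(z)^2=\sum_{l\ge0}\frac{(-1)^l\,\Gamma(l+\nu+\frac12)\,z^{2l}}{\sqrt\pi\;l!\,\Gamma(l+\nu+1)\,\Gamma(l+2\nu+1)}.\tag{A.2}
$$

The Wronskian relation gives

$$
\frac1{E'(j_n)}=-\frac\pi2\,j_n^{1+\nu}\,Y_\nu(j_n).\tag{A.3}
$$

The next three lemmas are classical in nature. We prove them in the form we need.

**Lemma A.1.** *The function $p(k)=2/\big(\pi k(J_\nu(k)^2+Y_\nu(k)^2)\big)$ is decreasing on $(0,\infty)$, and*

$$
0\le p(k)-1\le\frac{\delta(1-\delta)}{2k^2},\qquad \int_0^\infty(p-1)\,dk=\frac{\pi\delta}2 .
$$

*Proof.* Define $f(\sinh t)=\cosh(2\nu t)/\cosh t$, which decreases from $1$ to $0$. Nicholson's formula [17, §13.73] and an integration by parts give

$$
\frac1{p(k)}=\frac4\pi\int_0^\infty kK_0(2ku)f(u)\,du=\frac2\pi\int_0^\infty\Big(\int_0^{2ku}K_0(s)\,ds\Big)|f'(u)|\,du .
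$$

Since $K_0$ is positive and decreasing, $1/p$ is increasing and concave. Its limit is $1$.

The function $w=p^{-1/2}$ is therefore concave. It is the modulus of $\sqrt{\pi k/2}\,H_\nu^{(1)}(k)$, so Bessel's equation and the Wronskian relation give $w''+(1+\delta(1-\delta)k^{-2})w=w^{-3}$. Hence $p^2\le1+\delta(1-\delta)k^{-2}$, which implies the upper bound.

Finally, $p$ is the derivative of $\arg H^{(1)}_\nu(k)$. This argument tends to $-\pi/2$ at $0$ and equals $k-\pi\nu/2-\pi/4+o(1)$ at infinity. ∎

**Lemma A.2.** *Let $N$ be holomorphic in the open first quadrant and continuous on its closure, except for at most one logarithmic singularity on the positive imaginary axis. Assume that $N$ is real on $(0,\infty)$ and that $N(k)=o(|k|^{\nu+1/2})$ at infinity. Then*

$$
\int_0^\infty E(k)N(k)\cos kt\,dk=\frac2\pi\int_0^\infty y^{-\nu}K_\nu(y)\operatorname{Re}\big[e^{-i\pi\nu}N(iy)\big]\cosh yt\,dy,
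$$

*and the improper integral on the left converges locally uniformly for $|t|<1$.*

*Proof.* On the positive axis, $E=\operatorname{Re}\big(k^{-\nu}H_\nu^{(1)}(k)\big)$. Rotate the path to the imaginary axis, where $H_\nu^{(1)}(iy)=\frac2{\pi i}e^{-i\pi\nu/2}K_\nu(y)$. On large arcs the integrand is $o(1)e^{-(1-|t|)\operatorname{Im}k}$, so Jordan's lemma applies. Near $0$ it is $O(|k|^{-2\nu})$, with $2\nu<1$, so small arcs there and at the logarithmic singularity contribute nothing in the limit. ∎

**Lemma A.3.** *Let $f$ be even and entire. Assume that $|f(k)|\le Ce^{|\operatorname{Im}k|}$, that $f(k)=o(k^{-\nu-1/2})$ as $k\to+\infty$, and that $f(j_n)=O(n^{-1-2\nu})$. Then*

$$
f=\sum_{n\ge1}f(j_n)L_n,\qquad L_n(k)=\frac{2j_nE(k)}{E'(j_n)(k^2-j_n^2)} .
$$

*Proof.* The series converges locally uniformly, and $H=(f-\sum f(j_n)L_n)/E$ is entire. On the circles $|k|=R_N=(j_N+j_{N+1})/2$, with $N$ large, we have $|E(k)|\ge cR_N^{-\nu-1/2}e^{|\operatorname{Im}k|}$ and

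$$
\sum_n\Big|\frac{f(j_n)L_n(k)}{E(k)}\Big|\le C\sum_n\frac{n^{1/2-\nu}}{(n+N)(1+|n-N|)}\longrightarrow0 .
$$

Thus $H=O(R_N^{\nu+1/2})=o(R_N)$ on these circles, and $H$ is constant. The constant is zero because $H(R_N)\to0$. ∎

## Appendix B. Proof of Proposition 6.1

For $0<r<1$, put $f_r(k)=r^{4\nu}E(kr)^2$. By scaling, the convergent integral

$$
C_\nu=\int_0^\infty k^{4\nu-1}f_r(k)\,dk>0
$$

does not depend on $r$. We compare it with a quadrature at the points $j_n$, with weights $w_n=\int_0^\infty k^{4\nu-1}L_n(k)\,dk$.

The bound $|E(k)|\le C(1+k)^{-\nu-1/2}\min(1,|k-j_n|)$ gives

$$
\int_0^\infty k^{4\nu-1}|L_n(k)|\,dk\le Cn^{4\nu-1}\log(n+1).\tag{B.1}
$$

Set $d\mu=\frac2\pi\sin(\pi\nu)\,y^{3\nu-1}K_\nu(y)\,dy$. By Lemma A.2, for $|t|<1$,

$$
\gamma(t):=\int_0^\infty k^{4\nu-1}E(k)\cos kt\,dk=\int_0^\infty\cosh yt\,d\mu(y)>0,\qquad \gamma(0)=\frac{2^{3\nu-1}\Gamma(2\nu)}{\Gamma(1-\nu)}.\tag{B.2}
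$$

**Step 1: the weights are positive.** Let $j=j_n$. Repeat the rotation of Lemma A.2 with $t=0$ and $N=k^{4\nu-1}/(k^2-j^2)$. The pole at $j$ contributes half a residue, so

$$
\int_0^\infty\frac{k^{4\nu-1}E(k)}{k^2-j^2}\,dk=-\frac\pi2j^{3\nu-2}Y_\nu(j)-\int_0^\infty\frac{d\mu(y)}{y^2+j^2}.
$$

With (A.3), this gives

$$
w_n\ge\pi j^\nu|Y_\nu(j)|\Big(\frac\pi2j^{3\nu}|Y_\nu(j)|-\gamma(0)\Big).
$$

The last factor equals

$$
2^{3\nu-1}\Big(\sqrt{\frac\pi{p(j)}}\Big(\frac j2\Big)^{3\nu-1/2}-\frac{\Gamma(2\nu)}{\Gamma(1-\nu)}\Big).
$$

It is positive, because $j>2$, $p(j)\le1+3/128$, $\Gamma(2\nu)\le\sqrt\pi$ and $\Gamma(1-\nu)\ge\Gamma(3/4)>1.2$.

**Step 2: division by $E$.** We have $f_r=\hat P$, where $P(t)=r^{4\nu-1}(\eta*\eta)(t/r)$ is supported in $[-2r,2r]$. We construct an even $Q_r\ge0$ in $L^1$, compactly supported in $(-1,1)$, such that $P-\eta*Q_r$ is supported in $[-1,1]$.

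If $r\le1/2$, take $Q_r=0$. Now let $r>1/2$. For $0<t<2$,

$$
(\eta*\eta)(t)=c\,(1-\tfrac t2)^{2\nu}\int_{-1}^1(1-s^2)^{-\delta}\big[(1+\tfrac t2)^2-(1-\tfrac t2)^2s^2\big]^{-\delta}ds,
$$

which is smooth and decreases to $0$. Hence $P_1(\tau)=P(2-\tau)$ is nondecreasing and absolutely continuous on $[0,1]$, and it vanishes exactly on $[0,2-2r]$.

The kernel $\eta_1(s)=\eta(1-s)\chi_{(0,1)}(s)$ is nonnegative, nonincreasing and integrable on $(0,\infty)$. Therefore $z\int_0^\infty e^{-zs}\eta_1(s)\,ds$ is a nonzero Bernstein function. The reciprocal of such a function is completely monotone, so it is the Laplace transform of a measure $\ell\ge0$ on $[0,\infty)$ [16, Chapters 1 and 3]. This means that $\eta_1*\ell=1$ a.e. on $(0,\infty)$.

Define $Q_r(\pm(1-s))=(\ell*P_1')(s)$ for $0<s<1$, and $Q_r=0$ outside $(-1,1)$. Then $Q_r\ge0$ is integrable and supported in $[1-2r,2r-1]$. For $0<\tau<1$,

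$$
(\eta*Q_r)(2-\tau)=(\eta_1*\ell*P_1')(\tau)=P(2-\tau).
$$

This is the required property. It also shows that $Q_r\ne0$.

**Step 3: conclusion.** By Step 2 and the Riemann–Lebesgue lemma, $f=f_r-E\hat Q_r$ satisfies the hypotheses of Lemma A.3. So $f_r-E\hat Q_r=\sum f_r(j_n)L_n$. Multiply by $k^{4\nu-1}$ and integrate. Termwise integration is allowed by (B.1), since $\sum n^{2\nu-2}\log(n+1)<\infty$. Using (B.2), we obtain

$$
\sum_{n\ge1}w_nf_r(j_n)=C_\nu-\int_{-1}^1\gamma\,Q_r\,dt.
$$

The last integral is zero for $r\le1/2$ and positive for $r>1/2$. By (2.1), $\phi_n^2=2\kappa f_r(j_n)/E'(j_n)^2$. The sum $Z=\sum w_nE'(j_n)^2$ is finite by (B.1), so we may take $\beta_n=w_nE'(j_n)^2/Z$ and $\xi_\alpha=2\kappa C_\nu/Z$. ∎

## Appendix C. Proof of Proposition 6.2

We first construct an entire function $\Phi$ with $\Phi(j_n)=E'(j_n)^2$. We then represent it, up to a positive factor, as $\int_0^{1/2}a\,r^{2\nu+1}E(kr)^2\,dr$ with $a$ bounded and nonnegative.

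**Step 1: the interpolating function.** Put

$$
F(k)=\frac{4}{\pi^2k^{2+2\nu}H^{(1)}_\nu(k)H^{(2)}_\nu(k)}.
$$

On the positive axis $F=\frac2\pi k^{-1-2\nu}p$, and $F(j_n)=E'(j_n)^2$ by (A.3).

For $0\le\nu<3/2$, the function $K_\nu$ has no zeros in $|\arg z|<\pi$ [17, §15.7]. Hence $F$ is holomorphic for $\operatorname{Re}k>0$. In that half-plane, $F=O(|k|^{-1-2\nu})$ at infinity, and $k^2F\to\tau_0=4^{1-\nu}/\Gamma(\nu)^2$ at $0$. The connection formulas give

$$
F(iy)=-\frac1{y^{2+2\nu}K_\nu(y)\big(K_\nu(y)-i\pi e^{i\pi\nu}I_\nu(y)\big)},
$$

and we set

$$
\Delta=|K_\nu-i\pi e^{i\pi\nu}I_\nu|^2=K_\nu^2+\pi^2I_\nu I_{-\nu}>0 .
$$

Cauchy's formula in the variable $k^2$, on the plane cut along the negative axis, yields

$$
F(k)=\int_{[0,\infty)}\frac{E(iy)}{k^2+y^2}\,d\sigma(y).
$$

Here $\sigma$ has an atom $\sigma_0=\tau_0/E(0)$ at $0$, and on $(0,\infty)$ it has the density

$$
s(y)=\frac{2\cos\pi\nu}{y^{\nu+1}K_\nu(y)\Delta(y)}.
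$$

This density is $O(y^{2\nu-1})$ at $0$ and $O(y^\delta e^{-y})$ at infinity, so $\sigma$ is finite. Define

$$
\Phi(k)=\int\frac{E(iy)-E(k)}{k^2+y^2}\,d\sigma(y).
$$

Then $\Phi(j_n)=F(j_n)=E'(j_n)^2$.

The integrand is the Fourier transform of the nonnegative function $\int_{|t|}^\infty\eta(u)\,y^{-1}\sinh(y(u-|t|))\,du$, which is supported in $[-1,1]$. Since $\Phi(0)<\infty$, it follows that $\Phi$ is the Fourier transform of an integrable function supported in $[-1,1]$. Also,

$$
k^2\Phi=k^2F-\hat U,\qquad U=\int U_y\,d\sigma(y)\in L^1(\mathbb R),\qquad U_y=\eta-\eta*\tfrac y2e^{-y|\cdot|}.\tag{C.1}
$$

**Step 2: $y^{-2\nu}s(y)$ decreases to $0$.** Since $3\nu+1>3/2$, it suffices to show that $y^{3/2}K_\nu\Delta$ increases. Put $\zeta=\sqrt y\,K_\nu$ and $z=yI_\nu I_{-\nu}$, so that

$$
y^{3/2}K_\nu\Delta=(e^y\zeta)\cdot e^{-y}(\zeta^2+\pi^2z).
$$

The first factor increases to $\sqrt{\pi/2}$, because

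$$
e^y\zeta(y)=\frac{\sqrt{\pi/2}}{\Gamma(\nu+\frac12)}\int_0^\infty e^{-u}u^{-\delta}\Big(1+\frac u{2y}\Big)^{-\delta}du .
$$

In particular, $(\zeta^2)'-\zeta^2\ge-3\zeta^2\ge-\frac{3\pi}2e^{-2y}$.

Next, $z=\sum z_ly^{2l+1}$, with

$$
z_0=\frac{\sin\pi\nu}{\pi\nu}\ge\frac2\pi,\qquad \frac{z_{l+1}}{z_l}=\frac{2l+1}{2(l+1)((l+1)^2-\nu^2)}\ge\frac1{(2l+2)(2l+3)} .
$$

Thus $z''\ge z$, so $e^y(z'-z)$ increases and $\pi^2(z'-z)\ge2\pi e^{-y}$. Adding the two estimates shows that the second factor increases as well.

**Step 3: $\sigma_0\eta\le U\le C\eta$ in $(-1,1)$.** The upper bound follows from $U_y\le\eta$. By Step 2, $s$ is a positive mixture of the densities $y^{2\nu}\chi_{(0,Y)}$, $Y>0$. Since $U_0=\eta$, the lower bound follows if $\int_0^Yy^{2\nu}U_y\,dy\ge0$ in $(-1,1)$ for each $Y$.

The Fourier transform of this function is $EN$, where

$$
N(k)=\int_0^Y\frac{k^2y^{2\nu}}{k^2+y^2}\,dy=\frac{\pi k^{1+2\nu}}{2\cos\pi\nu}-\int_Y^\infty\frac{k^2y^{2\nu}}{k^2+y^2}\,dy .
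$$

For $u>Y$, the first expression shows that $N(iu)>0$. For $u<Y$, the second shows that $N(iu)$ is a positive number plus a real multiple of $ie^{i\pi\nu}$. In both cases $\operatorname{Re}[e^{-i\pi\nu}N(iu)]>0$. Fourier inversion and Lemma A.2 give the claim.

**Step 4: a positive sine transform.** Let

$$
\mathcal Df=(k^2f)'-2\delta kf=k^{2\delta}(k^{1+2\nu}f)'.
$$

By (C.1), $\mathcal D\Phi=-\hat U'+2\delta\hat U/k+\frac2\pi k^{2\delta}p'$ for $k>0$. We regard these terms as odd tempered distributions, with principal values at $0$. Inverting them gives $\mathcal D\Phi(k)=2\int_0^\infty W(t)\sin kt\,dt$, where

$$
W(t)=tU(t)+2\delta\int_0^tU(u)\,du+\frac2{\pi^2}\int_0^\infty k^{2\delta}p'(k)\sin kt\,dk.\tag{C.2}
$$

By Step 1, $\mathcal D\Phi$ is the Fourier transform of a distribution supported in $[-1,1]$. Hence $W=0$ for $t>1$.

Put $k_0=(1-\delta)/\pi$. The majorant $\delta(1-\delta)/(2k^2)$ of Lemma A.1 has integral $\pi\delta/2$ over $(k_0,\infty)$, which is the total integral of $p-1$. Since $k^{2\delta}$ increases,

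$$
\int_0^\infty k^{2\delta}(p-1)\,dk\le\int_{k_0}^\infty k^{2\delta}\,\frac{\delta(1-\delta)}{2k^2}\,dk=\frac{\pi\delta k_0^{2\delta}}{4\nu}.
$$

Using $|\sin kt|\le kt$ and $p'\le0$, and integrating by parts, we bound the absolute value of the last term of (C.2) by $(1+2\delta)\,t\,\delta k_0^{2\delta}/(2\pi\nu)$.

On the other hand, Step 3 and the duplication formula give, in $(-1,1)$,

$$
U\ge\sigma_0\eta(0)=\frac{4\nu^2}{\pi\Gamma(1+2\nu)}\ge\frac{4\nu^2}\pi .
$$

Therefore

$$
W(t)\ge\frac{(1+2\delta)\,t}{2\pi\nu}\big(8\nu^3-\delta k_0^{2\delta}\big),\qquad0<t<1.
$$

The function $\delta\mapsto\delta k_0^{2\delta}$ increases on $(0,1/4]$, since its logarithmic derivative is at least $4-2\log(4\pi/3)-2/3>0$. Its value at $1/4$ is $\frac14\sqrt{3/(4\pi)}<\frac18\le8\nu^3$. Together with the upper bound in Step 3, this proves

$$
0<W(t)\le Ct(1-t^2)^{-\delta},\qquad0<t<1.\tag{C.3}
$$

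**Step 5: the density.** Let $\Theta(t)=t^{-2\nu}W(t)$, which vanishes for $t>1$, and define

$$
a(r)=\int_0^1\!\!\int_0^1\Theta\Big(\frac{2r}{\sqrt{XY}}\Big)X^{-1}Y^{\nu-1}(1-X)^{\delta-1}(1-Y)^{\delta-1}\,dX\,dY .
$$

This function is positive for $0<r<1/2$ and zero for $r>1/2$. With $u=4r^2/Y<1$, (C.3) bounds the integral in $X$ by a constant times

$$
\int_u^1u^\delta(X-u)^{-\delta}(1-X)^{\delta-1}\frac{dX}X=\frac\pi{\sin\pi\delta}.
$$

Hence $a$ is bounded. The substitution $r=t\sqrt{XY}/2$ gives, for every integer $l\ge0$,

$$
\int_0^{1/2}a\,r^{2\nu+1+2l}\,dr=\frac{\Gamma(\delta)^2}{4^{\nu+1+l}}\,\frac{\Gamma(l+\nu+1)\,\Gamma(l+2\nu+1)}{\Gamma(l+\frac32)\,\Gamma(l+\nu+\frac32)}\int_0^1W(t)\,t^{2l+1}\,dt .
$$

Set $\Psi(k)=\int_0^{1/2}2a\,r^{2\nu+1}E(kr)^2\,dr$. Insert (A.2), and use $\mathcal Dk^{2l}=2(l+\nu+\frac12)k^{2l+1}$ and the duplication formula. With $c=4^{-\nu}\Gamma(\delta)^2/\pi$, we obtain

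$$
\mathcal D\Psi(k)=2c\sum_{l\ge0}\frac{(-1)^lk^{2l+1}}{(2l+1)!}\int_0^1W(t)\,t^{2l+1}\,dt=c\,\mathcal D\Phi(k).
$$

The operator $\mathcal D$ is injective on power series, so $\Psi=c\Phi$. By (2.2),

$$
m_n(a)=\frac{\Psi(j_n)}{E'(j_n)^2}=c\qquad\text{for all }n.
$$

It remains to take $a_\alpha=a/\int_0^1a\,dx$. ∎
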